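# SCARF'S TWO ALGORITHMS FOR INTEGER PROGRAMS: ACCELERATION IN FIXED DIMENSION AND AN INTRACTABLE TECHNOLOGY WITH SIX ACTIVITIES

Claude

*Autonomous unpublished manuscript*

**TABLE OF CONTENTS**

- I. Introduction
- II. The Order in Which Primitive Sets Are Visited
- III. The Replacement Algorithm with a Fixed Number of Activities
- IV. Some Remarks on Machines with Two Registers
- V. A Technology with Six Activities and Prescribed Neighbors
- VI. The Monotone Algorithm for This Technology
- Bibliography

## I. Introduction

When production sets are convex, prices tell us whether a plan is optimal and how to improve it if it is not. With indivisible activities they can fail at both tasks, and one is led to processes which adjust quantities directly. Two such processes were proposed in [Scarf, 1979]. The *replacement algorithm*, borrowed from the computation of fixed points, walks through a sequence of simplices known as primitive sets. The *monotone algorithm* moves repeatedly from a feasible plan to a better one among its neighbors.

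Either process may take exponentially many steps. For two activities Scarf found enough regularity in the primitive sets to leap over long stretches of the replacement algorithm, and so obtained a polynomial method. Programs with any fixed number of activities were later solved in polynomial time by another route [Lenstra, 1983], and the dependence on that number is now singly exponential [Luo, 2026]. These methods find the optimum but do not describe the course of either process.

We ask whether that course can be foreseen without carrying out the steps. For the replacement algorithm it can, with any fixed number of activities. For the monotone algorithm it cannot, even for one particular technology with six activities, unless P = PSPACE.

Let $A$ be an integer matrix of rank $n$, with $n$ columns and with rows $a_0,\dots,a_m$. The program is

**1.1** $\qquad\max\ a_0h\quad$ subject to $\quad a_ih\ge b_i\ \ (i=1,\dots,m),\quad h\in\mathbb Z^n.$

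Lattice points will be called *plans*, and all numbers are written in binary. Ties are resolved throughout by Scarf's lexicographic rule. We write $h\prec_i h'$ if $a_ih<a_ih'$, or if these are equal and $A(h'-h)$ is lexicographically positive.

**1.2 [Definition].** A nonzero $g\in\mathbb Z^n$ is a *neighbor* if there is no $z\in\mathbb Z^n$ which, in every order $\prec_i$, lies strictly above the smaller of $0$ and $g$.

This is the customary form of Scarf's definition; compare [Bárány, Scarf, 1998]. The neighbors depend on $A$ alone. A *move* adds a neighbor to a feasible plan and must produce a feasible plan. The *best-neighbor rule* makes the move whose result is highest in $\prec_0$, and stops when no move is an improvement.

For the replacement algorithm we restrict attention, as Scarf does, to finitely many plans. Let $H$ be the set of lattice points in a rational polytope $P$, and assume that it is not empty. Adjoin slack elements $\xi^0,\dots,\xi^m$, where $\xi^i$ is the least element in $\prec_i$ and lies above all of $H$ in the other orders.

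**1.3 [Definition].** A set of $m+1$ plans of $H$ and slack elements is *primitive* if no plan of $H$ lies, in every order, strictly above the least member of the set in that order.

**1.4 [Labeling Rule].** Let $\eta_i$ and $\gamma_i\ge0$ be integers. The *score* of inequality $i$ at $h$ is $\eta_i+\gamma_i(b_i-a_ih)$. An infeasible plan is labeled by the violated inequality of highest score, with ties going to the larger index. A feasible plan is labeled $0$, and $\xi^i$ is labeled $i$.

Scarf's own rule has $\eta=\gamma=0$. The choice $\eta_i=0$, $\gamma_i=1$ selects the most violated inequality.

The replacement algorithm starts from the *initial set*, which consists of $\xi^1,\dots,\xi^m$ and the plan of $H$ highest in $\prec_0$. That plan is regarded as the newest member. Each step replaces the older of the two members which share a label, and the algorithm stops when all labels are present.

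**1.5 [Theorem].** *Fix $n$. Given $A$, $b$, $P$ and a rule of the form 1.4, with any number of inequalities, one can compute in polynomial time the exact number of steps of the replacement algorithm, and the primitive set reached after any prescribed number of steps.*

**1.6 [Theorem].** *There is an integer matrix $A$ with six columns for which each of the following questions is PSPACE-complete. The input consists only of $b$, a feasible plan $h$, and a number $s$.*

*(a) Does the best-neighbor rule lead from $h$ to the optimum in at most $s$ moves?*

*(b) Does some sequence of at most $s$ moves lead from $h$ to the optimum?*

*This holds whether or not the moves in (b) must be improvements. It also holds if the neighbors are replaced by the Graver basis of the constraint rows.*

The first theorem supports Scarf's suggestion that his algorithm differs essentially from fixed point computations. For general labelings given by Boolean circuits, finding the end of such a path is PSPACE-complete in fixed dimension [Papadimitriou, 1994; Goldberg, Papadimitriou, Savani, 2013]. Our proof turns Scarf's argument against cycles into an explicit function which increases at every step. We then apply the counting theorem of [Barvinok, Woods, 2003], whose authors used it to describe test sets.

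The closest relatives of the second theorem concern linear programs. Following the simplex method is PSPACE-complete for certain pivoting rules when the dimension is allowed to grow [Adler, Papadimitriou, Rubinstein, 2014; Fearnley, Savani, 2015]. Finding a shortest improving path is NP-hard [De Loera, Kafer, Sanità, 2022], and for circuit walks this is so in the plane [Black, Nöbel, Steiner, 2025]. In all of these results the matrix is part of the input.

A fixed vector addition system with a PSPACE-hard reachability problem is also known [Draghici, Haase, Ryzhikov, 2024], but its moves are chosen by the designer. Here they are dictated by the matrix and always suffice to reach the optimum. The main difficulty is to keep the many unintended neighbors from providing shortcuts.

Both theorems have limits. Theorem 1.5 gives no faster way of solving integer programs, and the degree of its polynomial grows quickly with $n$. The matrix of Theorem 1.6 has many rows and is degenerate, and every application of a neighbor is counted as a move. We do not settle the monotone algorithm for two to five activities.

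## II. The Order in Which Primitive Sets Are Visited

A member of a primitive set *owns* row $i$ if it is the least member in $\prec_i$. A slack member $\xi^i$ owns row $i$, and a plan owning no row would contradict 1.3. Each member therefore owns exactly one row. We write $h^i$ for the owner of row $i$.

We need the following description of the replacement operation, which is Theorem 4.5 of [Scarf, 1979] together with the construction preceding it.

**2.1 [Replacement].** *Remove $h^s$ from a primitive set. If the remaining members are all slack, they lie in no other primitive set. Otherwise they lie in exactly one other. If $h^t$ is the remaining member least in $\prec_s$, then in the new set $h^t$ owns row $s$, the newcomer owns row $t$, and the other members keep their rows.*

Thus the minimum of row $s$ rises and that of row $t$ falls.

Call a primitive set *admissible* if the labels $1,\dots,m$ all occur in it. Two admissible sets are *adjacent* if they have in common $m$ members bearing these labels. For an admissible set, let $\sigma(i)$ be the label of $h^i$. We say that a labeling is *acyclic* if, for every admissible set, $\sigma$ has no cycle of length two or more.

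**2.2 [Lemma].** *Every rule of the form 1.4 is acyclic.*

Let $i\ge1$. If $h^i$ is slack, then $\sigma(i)=i$. Otherwise $\xi^i$ is absent, so the label $i$ is borne by a plan which violates inequality $i$. Then $h^i$ violates it as well, and $\sigma(i)\ne0$. A cycle of length at least two must therefore avoid row $0$ and all rows with slack owners.

To each $i$ in such a cycle attach the pair consisting of the score of inequality $i$ at $h^i$ and the index $i$. Compare these pairs lexicographically. If $\sigma(i)=j$, then inequality $j$ was preferred to inequality $i$ at $h^i$. The score of $j$ is at least as high at $h^j$ as at $h^i$, because $a_jh^j\le a_jh^i$. The pairs would therefore increase strictly all the way around the cycle. This proves the lemma.

Now consider an admissible set under any acyclic labeling. Starting from $i_0=0$ and applying $\sigma$, we obtain a *chain* of distinct indices $i_0,i_1,\dots,i_k$ with

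$$\sigma(i_j)=i_{j+1}\quad(j<k),\qquad\sigma(i_k)=i_k.$$

Every index outside the chain has a preimage, necessarily outside the chain. So $\sigma$ permutes these indices, and by acyclicity it fixes them.

If $k=0$, all labels occur, and only $h^0$ can be removed without losing one of $1,\dots,m$. If $k\ge1$, the removable members are $h^{i_{k-1}}$ and $h^{i_k}$, which share the label $i_k$.

Give each plan of $H$ integer coordinates $x_i(h)$ between $1$ and $Z-1$, strictly increasing with $\prec_i$, and put $x_i(\xi^i)=0$. For an admissible set $S$ define

**2.3** $\qquad v(S)=\displaystyle\sum_{j=0}^k(-1)^{j+1}\,x_{i_j}(h^{i_j})\,Z^{m-j}.$

Regard the terms with $j>k$ as zero. When two such sums are compared, the first term in which they differ decides the comparison, since each later coefficient changes by at most $Z-1$.

**2.4 [Theorem].** *Under an acyclic labeling, the replacement algorithm visits every admissible set, and it does so in strictly increasing order of $v$.*

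Let $h^{i_j}$ be a removable member, and suppose that it has a replacement. Apply 2.1 with $s=i_j$. There are two cases.

*Case I. The index $t$ is not among $i_0,\dots,i_{j-1}$.* These rows keep their owners, so the new chain again begins with $i_0,\dots,i_j$. The terms of 2.3 before the $j$th are unchanged, and the minimum of row $i_j$ rises.

*Case II. We have $t=i_r$ with $r<j$.* The member which takes over row $i_j$ bears the label $i_{r+1}$. The new set then has the cycle $i_{r+1},\dots,i_j$, and acyclicity forces $r=j-1$. The terms before the $(j-1)$st are unchanged, and the minimum of row $i_{j-1}$ falls.

In both cases $v$ increases if $j$ is odd and decreases if $j$ is even.

Every admissible set has exactly one removable member in an even position. If $k\ge1$ it also has exactly one in an odd position. A replacement can fail only when the remaining members are $\xi^1,\dots,\xi^m$, that is, when $h^0$ is removed from the initial set.

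It follows that every admissible set other than the initial one is adjacent to exactly one set of smaller $v$, and that every set with $k\ge1$ is adjacent to exactly one of larger $v$. Descending from any admissible set, we must arrive at the initial set. Read backwards, this descent is a portion of the algorithm. This proves Theorem 2.4.

Under rule 1.4 the final set solves the program restricted to $H$. Each $h^i$ with $i\ge1$ is slack or violates inequality $i$, so by 1.3 no feasible plan of $H$ lies above $h^0$ in $\prec_0$. Thus $h^0$ is optimal, or it is $\xi^0$ and no plan of $H$ is feasible.

## III. The Replacement Algorithm with a Fixed Number of Activities

By Theorem 2.4, the number of steps needed to reach an admissible set equals the number of admissible sets with a smaller value of $v$. We count these with the following result, which combines Theorems 1.7 and 2.6 of [Barvinok, Woods, 2003].

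**3.1 [Theorem].** *Fix $d$. Given a rational polytope in $\mathbb R^d$ and an integral linear map, the number of distinct images of the lattice points of the polytope can be computed in polynomial time.*

Choose an integer $L$, of polynomial length, with $|a_ih|<L$ for all $i$ and all $h\in P$. Let $x_i(h)$ be the number whose digits in base $2L$, from the most significant downwards, are

$$a_ih+L,\quad a_0h+L,\quad a_1h+L,\quad\dots,\quad a_mh+L.$$

This is an affine function of $h$ which represents $\prec_i$ on $H$. We may take $Z=(2L)^{m+2}$.

A primitive set contains at most $2^n$ plans, by the parity argument of [Bell, 1977] and Scarf. Among any larger number, two would be congruent modulo $2$. Their midpoint would belong to $H$ and lie strictly between them in every order, contrary to 1.3.

Consider the $O(m^2)$ hyperplanes on which an inequality is tight or two different score functions agree. They divide $\mathbb R^n$ into relatively open cells, on each of which the label is constant. For fixed $n$ these cells can be listed in polynomial time.

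The *type* of a primitive set consists of the set $I$ of rows owned by plans, together with the cell containing $h^i$ for each $i\in I$. Since $1\le|I|\le2^n$, there are polynomially many types. A type determines $\sigma$. We retain those types for which $\sigma$ takes all the values $1,\dots,m$ and has no cycle of length two or more. For each of them the chain is determined, and 2.3 is an affine function of the tuple $(h^i)_{i\in I}$.

Fix a retained type and an integer $u$. Let $Y$ be the set of tuples of plans of $H$, lying in the prescribed cells, for which $v\le u$ and

$$x_i(h^i)<x_i(h^l)\qquad(i,l\in I,\ i\ne l).$$

Let $Y'$ consist of those tuples in $Y$ for which some $h\in H$ satisfies $x_i(h)>x_i(h^i)$ for every $i\in I$. The admissible sets of this type with $v\le u$ correspond exactly to the tuples in $Y\setminus Y'$.

A strict inequality between integers can be rewritten as a weak one. Hence $Y$ is the set of lattice points of a rational polytope in dimension at most $n2^n$, and $Y'$ is a projection of such a set from dimension at most $n(2^n+1)$. Theorem 3.1 counts both. Adding over the types, we obtain in polynomial time the number $C(u)$ of admissible sets with $v\le u$.

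Since $|v|<Z^{m+1}$, the algorithm takes $C(Z^{m+1})-1$ steps. To find its position after $s$ steps, use bisection to find the least $u$ with $C(u)\ge s+1$. Exactly one admissible set has $v=u$. The separate counts for $u$ and $u-1$ reveal its type. Further bisections, with bounds on the coordinates added to the definition of $Y$, reveal its plans. This proves Theorem 1.5.

## IV. Some Remarks on Machines with Two Registers

We turn to the monotone algorithm. We first need a very simple computing device for it to imitate.

**4.1 [Definition].** A *machine* has a finite set $Q$ of states. Each state $q$ has a register number $j(q)\in\{1,2\}$, two successors $q'$ and $q''$, and two signs $s_1(q),s_2(q)$. The state $q'$ differs from $q$ but has the same signs. The signs of $q''$ are those of $q$ with the sign of register $j(q)$ reversed.

Given a modulus $D$, a configuration is a triple $(q,p_1,p_2)$ with $0\le p_j<D$. A step *advances* register $j(q)$, that is, adds $1$ to it modulo $D$. If the result is $0$ we speak of a *carry*, and the next state is $q''$. Otherwise it is $q'$.

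The signs record the parity of the number of carries in each register. Any finite control can be extended to keep this record. The condition $q'\ne q$ is met by also recording the parity of the number of steps since the latest carry.

**4.2 [Lemma].** *There is a machine, with states $q_{\rm in}$ and $q_{\rm fin}$ having signs $(+,+)$, for which the following question is PSPACE-hard. Given integers $0\le p<D\le T$ with $D$ dividing $T+p$, does the machine pass from $(q_{\rm in},p,0)$ to $(q_{\rm fin},0,0)$ in exactly $T$ steps? We may require $D$ to exceed any fixed constant.*

Take a deterministic Turing machine which never leaves the cells of its input and accepts a PSPACE-complete language [Garey, Johnson, 1979]. By padding, we may assume that the input length $\ell$ exceeds any given constant. Write configurations as words of length $\ell$ over an alphabet of $\beta$ symbols, one of which is reserved as a separator $\#$. Each symbol of the next configuration is a fixed function $G$ of three consecutive symbols of the present one, with $\#$ standing beyond either end. Put $G(\cdot,\#,\cdot)=\#$.

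Identify the symbols with the digits in base $\beta$, and let $D=\beta^\ell$. Suppose that the registers hold $(p,0)$. The following procedure removes the leading digit of $p$ and appends a digit $d$.

1. Perform rounds in which register 1 is advanced once and then register 2 is advanced $\beta$ times. Stop at the end of the round in which register 1 carries. There are $D-p$ rounds. If the very last advance is disregarded, the number of carries in register 2 is
$$\Big\lfloor\frac{\beta(D-p)-1}{D}\Big\rfloor=\beta-1-\Big\lfloor\frac{\beta p}{D}\Big\rfloor.$$
The finite control counts them, and so learns the leading digit of $p$. The registers now hold $(0,\,-\beta p\bmod D)$.

2. Perform rounds in which each register is advanced once. Stop at the end of the round in which register 2 carries. The registers now hold $(\beta p\bmod D,\,0)$.

3. Advance register 1 another $d$ times.

Let the digits $w_1\dots w_\ell$ of $p$ be the initial configuration, and put $w_{-1}=w_0=\#$. The control remembers the two digits most recently removed. On removing $w_i$ it appends $w_{i+\ell}=G(w_{i-2},w_{i-1},w_i)$. The resulting stream consists of the successive configurations of the Turing machine, separated by $\#$.

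When an accepting symbol is removed, the machine advances register 1 until a carry leaves its sign positive. It then does the same with register 2, and this last carry takes it to $q_{\rm fin}$. From $q_{\rm fin}$ it advances register 1 through two carries and returns to $q_{\rm fin}$, which takes $2D$ steps.

If the Turing machine does not accept, $q_{\rm fin}$ is never entered. If it accepts, $(q_{\rm fin},0,0)$ is first reached at a time $T_0<|Q|D^2$, since no configuration can repeat before then. The number of carries up to that time is $(T_0+p)/D$, and it is even. The same configuration therefore recurs at time $T=2|Q|D^2-p$. This proves Lemma 4.2.

We next describe the machine by a directed graph $\Gamma$, whose vertices are divided into *lower* and *upper* ones. The lower vertices are the states. For each state $q$, with $j=j(q)$, we add the following.

* If $s_j(q)=+$, we add two upper vertices. An *advancing* arc leads from $q$ to the first, and an *idle* arc from there to $q'$. A *turning* arc leads from $q$ to the second, and an idle arc from there to $q''$. The two new vertices receive the signs of $q'$ and $q''$ respectively.

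* If $s_j(q)=-$, we add one upper vertex, with the signs of $q$. An idle arc leads to it from $q$. From it an advancing arc leads to $q'$ and a turning arc to $q''$.

Since $q$, $q'$ and $q''$ are distinct, no two arcs join the same pair of vertices.

For an arc $e$, put $\epsilon(e)=+1$ if it leads to an upper vertex and $\epsilon(e)=-1$ otherwise. Put $\lambda(e)=2$ on turning arcs and $\lambda(e)=0$ on the others. On an advancing arc for register $j$ put $\Delta_j(e)=4\epsilon(e)$. All other values of $\Delta_1(e)$ and $\Delta_2(e)$ are zero.

## V. A Technology with Six Activities and Prescribed Neighbors

Our matrix will consist of an objective row $c$, followed by the rows of $B$ and of $-B$, where $B$ has full column rank. Such pairing of opposite rows is familiar from the Lawrence lifting [Sturmfels, 1996].

A nonzero lattice vector $g$ is *indecomposable* if $0$ and $g$ are the only lattice vectors $z$ for which each coordinate of $Bz$ lies weakly between $0$ and the corresponding coordinate of $Bg$. These vectors form the Graver basis [Graver, 1975].

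**5.1 [Lemma].** *For a matrix of this form:*

*(a) Every indecomposable vector is a neighbor.*

*(b) Suppose that $z\ne0$ is a lattice vector, and that each nonzero coordinate of $Bz$ lies strictly between $0$ and the corresponding coordinate of $Bg$. Then $g$ is not a neighbor.*

For (a), a vector $z$ of the kind excluded in 1.2 would have $Bz$ between $0$ and $Bg$, and so would be $0$ or $g$. But some row $a$ of $B$ or $-B$ has $ag>0$. The vector $0$ is the smaller of the two in row $a$, and $g$ is the smaller in row $-a$. Neither qualifies.

For (b), suppose first that $Az$ is lexicographically positive. Then $z$ lies above $0$ in the objective row and in every row which vanishes on $z$. In the remaining rows it lies strictly between $0$ and $g$. So $z$ shows that $g$ is not a neighbor. If $Az$ is lexicographically negative, $g-z$ serves instead. It lies above $g$ in rows of the first kind, and strictly between $0$ and $g$ in the others. This proves the lemma.

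There are only finitely many neighbors. Indeed, prescribing the signs of $Bg$ gives finitely many rational cones, each with finitely many integral generators. By (b), a nonnegative combination of these generators is not a neighbor if any coefficient exceeds $1$.

The six activity levels will be $t=(t_1,t_2,t_3)$ and $y_0,y_1,y_2$. We write $y_3=-y_0-y_1-y_2$ and take the objective to be $c=y_3-y_0$. Put

$$J_+=\{1,2,3\},\qquad J_-=\{0,1,2\},\qquad\omega_0=\omega_3=2,\qquad\omega_1=\omega_2=1.$$

For either sign $\epsilon$ we then have

**5.2** $\qquad c=\displaystyle\sum_{j\in J_\epsilon}\omega_j\,\epsilon y_j.$

The coordinates $t$ will record a vertex of $\Gamma$. Three coordinates serve a similar purpose in [Hopcroft, Pansiot, 1979]. We use the familiar arrangement of points on two parabolas in perpendicular planes.

Assign distinct primes to the vertices, the largest being $M$. Place a lower vertex with prime $\mu$ at $(-\mu,0,\mu^2)$, and an upper vertex with prime $\nu$ at $(0,\nu,2M^2-\nu^2)$. We identify the vertices with these points and let $\Pi$ be their convex hull.

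Suppose that the lower and upper ends of an arc $e$ have primes $\mu$ and $\nu$. Let

$$\tau_e=(\mu,\ \nu,\ 2M^2-\mu^2-\nu^2),\qquad f_e=(2\mu,\ 2\nu,\ 1),\qquad W_e=f_e\cdot\tau_e.$$

Here $\tau_e$ is the upper end minus the lower end. Since $\mu$ and $\nu$ are relatively prime, there is an integer vector $u_e$ with $u_e\cdot\tau_e=1$.

At a lower vertex with prime $\mu'$, the form $f_e$ takes the value $(\mu-\mu')^2-\mu^2$, which is less than $M^2$. At an upper vertex with prime $\nu'$ it takes the value $2M^2+\nu^2-(\nu-\nu')^2$, which exceeds $M^2$. On $\Pi$ it is therefore minimized only at the lower end of $e$, and maximized only at the upper end. For lattice points $r,r'$ of $\Pi$ it follows that

**5.3** $\qquad f_e\cdot(r'-r)\le W_e-1$, unless $r$ is the lower end of $e$ and $r'$ the upper end.

Let $f^*$ be the form $f_e$ for some arc at $q_{\rm fin}$. It is minimized on $\Pi$ only at $q_{\rm fin}$.

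Let $K$ be a large common multiple of the numbers $W_e$. For an arc $e$ with sign $\epsilon$, define integers $\theta_j(e)$ for $j\in J_\epsilon$ by

$$\theta_j(e)=K+\epsilon\Delta_j(e)\quad(j=1,2),\qquad\sum_{j\in J_\epsilon}\omega_j\theta_j(e)=4K-\lambda(e).$$

The second equation determines the third of these numbers. It is an integer because $\Delta_1$, $\Delta_2$ and $\lambda$ are even. All three differ from $K$ by at most $4$.

The *arc vector* $g(e)$ is the lattice vector with

**5.4** $\qquad t=\epsilon\tau_e,\qquad y_j=\epsilon\theta_j(e)\quad(j\in J_\epsilon).$

We define the *loss* of any vector $g$ to be $4K-c(g)$. By 5.2 the loss of $g(e)$ is $\lambda(e)$.

For each arc $e$ and each $j\in J_{\epsilon(e)}$, define the integral form

$$f_{e,j}=\frac{2K}{W_e}\,f_e+\big(2\theta_j(e)-1-2K\big)\,u_e.$$

Its value at $\tau_e$ is $2\theta_j(e)-1$. The coefficient of $u_e$ is at most $9$ in absolute value, whatever the choice of $K$. By 5.3 we can therefore fix $K\ge20$ so large that, for all lattice points $r,r'$ of $\Pi$,

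**5.5** $\qquad f_{e,j}\cdot(r'-r)\le2K-20$, unless $r$ is the lower end of $e$ and $r'$ the upper end,

and also $|f^*\cdot(r'-r)|\le K$.

For $j=0,1,2,3$, let $F_j$ consist of the zero form and all the forms $f_{e,j}$ with this index $j$. Include $f^*$ in $F_0$ as well. The rows of $B$ are the following:

* the forms $2y_j-f\cdot t$, for each $j$ and each $f\in F_j$;
* the forms $t_1,t_2,t_3$, and the left hand sides of a system of integral inequalities defining $\Pi$;
* for each arc $e$, two independent integral forms in $t$ which vanish on $\tau_e$.

This completes the definition of $A$. It depends on the machine, but not on $D$, $p$ or $T$. The next theorem says that the arc vectors are neighbors, and that a usable neighbor of small loss must be a slightly shortened arc vector.

**5.6 [Theorem].** *(a) Every arc vector is indecomposable.*

*(b) Let $r,r'$ be lattice points of $\Pi$, and let $g$ be a neighbor with $t=r'-r$. Then either $g$ has loss at least $9$, or there is an arc $e$ from $r$ to $r'$, with sign $\epsilon$, such that*

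$$\epsilon y_j=\theta_j(e)-d_j,\qquad d_j\ge0\qquad(j\in J_\epsilon).$$

*In the second case the loss is $\lambda(e)+\delta$, where $\delta=\sum_{j\in J_\epsilon}\omega_jd_j$.*

To prove (a), let $Bz$ lie between $0$ and $Bg(e)$. The forms vanishing on $\tau_e$ force the $t$ part of $z$ to be a multiple of $\epsilon\tau_e$. The multiplier is an integer, because $u_e\cdot\tau_e=1$, and it lies between $0$ and $1$. Replacing $z$ by $g(e)-z$ if necessary, we may assume that it is $0$.

For $j\in J_\epsilon$, the row $2y_j-f_{e,j}\cdot t$ takes the value $\epsilon$ at $g(e)$. At $z$ it takes an even value, which must then be $0$. Three of the four $y$ coordinates of $z$ therefore vanish, and $z=0$.

To prove (b), put $\varphi_j(t)=\max_{f\in F_j}f\cdot t$, which is nonnegative. Suppose that for some indices $j$ and $l$,

$$2y_j>\varphi_j(t)+2\qquad\text{and}\qquad-2y_l>\varphi_l(-t)+2.$$

Then $j\ne l$. Let $z$ have $y_j=1$, $y_l=-1$, and all other coordinates zero. The rows arising from $F_j$ take the value $2$ at $z$ and exceed $2$ at $g$. Those arising from $F_l$ take the value $-2$ at $z$ and are below $-2$ at $g$. All other rows of $B$ vanish at $z$. This contradicts 5.1(b).

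Consequently there is a sign $\epsilon$ such that

**5.7** $\qquad2\epsilon y_j\le\varphi_j(\epsilon t)+2\qquad(j=0,1,2,3).$

Suppose that an arc $e$ of this sign leads from $r$ to $r'$. Then $\epsilon t=\tau_e$. No other arc joins these vertices, so 5.5 gives $\varphi_j(\epsilon t)=2\theta_j(e)-1$ for $j\in J_\epsilon$. By 5.7 and integrality, $\epsilon y_j\le\theta_j(e)$. The formula for the loss follows from 5.2.

Suppose instead that there is no such arc. Let $l=3$ if $\epsilon=+1$, and $l=0$ if $\epsilon=-1$. Only arcs of sign $\epsilon$ contribute forms $f_{e,l}$, so 5.5 gives $\varphi_l(\epsilon t)\le2K-20$. For $j=1,2$ we have in any event $\varphi_j(\epsilon t)\le2K+7$. From 5.2 and 5.7,

$$c(g)\le(2K-18)+(2K+9)=4K-9.$$

This proves Theorem 5.6.

## VI. The Monotone Algorithm for This Technology

Take an instance $(D,p,T)$ of Lemma 4.2 with $D\ge K$, and put

$$N=4(D-1),\qquad R=(T+p)/D.$$

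Define two plans by

$$h^{\rm in}:\quad t=q_{\rm in},\quad(y_0,y_1,y_2)=(0,\ 4p,\ 0),$$

$$h^*:\quad t=q_{\rm fin},\quad(y_0,y_1,y_2)=(y_0^*,\ 0,\ 0),\qquad y_0^*=2p+R-4KT.$$

Then $c(h^*)-c(h^{\rm in})=8KT-2R$. The feasible region will be given by

**6.1** $\qquad t\in\Pi,\qquad0\le y_1,y_2\le N+K,\qquad y_0\le0,\qquad2y_0-f^*\cdot t\ \ge\ 2y_0^*-f^*\cdot q_{\rm fin}.$

Each condition is expressed by rows of $A$. The region is bounded, so the remaining rows can be made redundant by right hand sides of polynomial length. This defines $b$.

Since $p\le T$ and $R\le T$, we have $-2y_0^*\ge(8K-6)T\ge K$. Both $h^{\rm in}$ and $h^*$ are therefore feasible. For every feasible plan,

$$c=-2y_0-y_1-y_2\ \le\ c(h^*)-f^*\cdot(t-q_{\rm fin})-y_1-y_2,$$

and so $h^*$ is the unique optimum.

Each register will be represented by a coordinate which travels back and forth between two walls, reversing direction at a carry. Consider a plan whose $t$ part is a vertex of $\Gamma$. For $j=1,2$, put $z_j=y_j$ at a lower vertex and $z_j=y_j-K$ at an upper one. Let

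$$\rho_j=z_j\ \text{ if the vertex has }s_j=+,\qquad\rho_j=N-z_j\ \text{ if it has }s_j=-.$$

A plan *represents* the configuration $(q,p_1,p_2)$ if $t=q$ and $\rho_j=4p_j$ for both registers.

A move along an arc, in the sense of 5.6(b), changes $z_j$ by $\Delta_j-\epsilon d_j$. On an advancing or turning arc for register $j$, the sign $\epsilon$ equals the sign $s_j$ at the start of the arc. Feasibility of the new plan requires its $z_j$ to be at most $N$ if $\epsilon=+1$, and at least $0$ if $\epsilon=-1$. The effect on this register is therefore as follows.

**6.2**

| Arc | New value of $\rho_j$ | Necessary for feasibility |
|---|---|---|
| advancing | $\rho_j+4-d_j$ | $\rho_j+4-d_j\le N$ |
| turning | $N-\rho_j+d_j$ | $\rho_j-d_j\le N$ |

The other register, or either register on an idle arc, has its $\rho$ changed by at most the corresponding $d$.

A step of the machine is thus imitated by two arc vectors. One is idle. The other is advancing if $p_j<D-1$ and turning if $p_j=D-1$. We call the resulting sequence of $2T$ arc vectors, starting from $h^{\rm in}$, the *faithful path*.

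**6.3 [Lemma].** *If the machine is at $(q_{\rm fin},0,0)$ after $T$ steps, the best-neighbor rule leads from $h^{\rm in}$ to $h^*$ in $2T$ moves.*

The machine has made exactly $R$ carries, so the faithful path raises the objective by $8KT-2R$. It ends with $t=q_{\rm fin}$ and $y_1=y_2=0$, and hence at $h^*$.

Along the path $0\le z_j\le N$. Every arc vector lowers $y_0$ by at least $K-4$, and therefore also lowers $2y_0-f^*\cdot t$. The latter quantity reaches its bound in 6.1 only at the end. The entire path is feasible.

At each plan on the path, the faithful move is the unique move of least loss. If it is idle or advancing, its loss is $0$, and by 5.6(b) every other move has positive loss. If it is turning, its loss is $2$ and $\rho_j=N$. By 6.2, a move along the advancing arc would then need $d_j\ge4$ and would lose at least $4$. Any other move along the turning arc loses more than $2$, and all remaining moves lose at least $9$. This proves the lemma.

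We must now show that no other choice of moves does as well. The idea of enforcing many local tests by one global budget comes from the theory of vector addition systems; see [Draghici, Haase, Ryzhikov, 2024]. Here the objective function supplies the budget.

Put $\kappa=0$ at lower vertices, $\kappa=2$ at upper vertices entered by an idle arc, and $\kappa=-2$ at the other upper vertices. Then $\kappa$ rises by $2$ along every idle arc and falls by $2$ along every other arc. For a feasible plan define

$$\Psi=\rho_1+\rho_2+\kappa$$

if $t$ is a vertex of $\Gamma$, and $\Psi=0$ otherwise.

**6.4 [Lemma].** *A move with loss $\Lambda$ changes $\Psi$ by at least $2-2D\Lambda$. Equality is possible only if the move is along an arc with $\delta=0$, and, in the case of a turning arc for register $j$, only if $\rho_j=N$ before the move.*

We always have $-K\le\rho_j\le N+K$. The values of $\Psi$ therefore lie in an interval of length $2N+4K+4<12D$. If $\Lambda\ge9$, the assertion holds with strict inequality.

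Otherwise the move is along an arc, and $\Lambda=\lambda+\delta$. On an idle or advancing arc, $\Psi$ changes by at least $2-\delta$. On a turning arc, 6.2 shows that $\rho_j$ changes by

$$N-2\rho_j+d_j\ \ge\ -N-d_j,$$

so that $\Psi$ changes by at least $-N-2-\delta=2-4D-\delta$. When $\delta=0$, this last bound is attained only if $\rho_j=N$.

In each case the change is at least $2-2D\lambda-\delta$, which exceeds $2-2D\Lambda$ unless $\delta=0$. This proves the lemma.

Consider any sequence of $s$ moves from $h^{\rm in}$ to $h^*$, improving or not. Its total loss is $4K(s-2T)+2R$, and $\Psi$ goes from $4p$ to $0$. Adding the inequalities of Lemma 6.4 and using $DR=T+p$, we obtain

$$-4p\ \ge\ 2s-8KD(s-2T)-4(T+p),$$

which is the same as

$$(8KD-2)(s-2T)\ \ge\ 0.$$

Thus $s\ge2T$, and if $s=2T$ then equality holds at every move. In that event every move is an arc vector applied at the start of its arc. A turning arc is used only when $\rho_j=N$, and by 6.2 an advancing arc is used only when $\rho_j<N$. The sequence must be the faithful path. Since it ends at $h^*$, the machine is at $(q_{\rm fin},0,0)$ after $T$ steps.

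Together with Lemma 6.3, this gives the following conclusion.

**6.5 [Theorem].** *For the matrix of Section V and the right hand side 6.1, the following are equivalent:*

1. *The machine passes from $(q_{\rm in},p,0)$ to $(q_{\rm fin},0,0)$ in exactly $T$ steps.*
2. *The best-neighbor rule leads from $h^{\rm in}$ to the optimum in at most $2T$ moves.*
3. *Some sequence of at most $2T$ improving moves does so.*
4. *Some sequence of at most $2T$ moves does so.*

The data $b$, $h^{\rm in}$ and $2T$ are computed in polynomial time from $(D,p,T)$. By Lemma 4.2 the questions of Theorem 1.6 are PSPACE-hard. The argument used only that the permitted vectors are neighbors and include the arc vectors. By 5.1(a) and 5.6(a), it applies equally to the Graver basis.

Finally, the questions belong to PSPACE. The permitted vectors form a fixed finite set, and feasible plans have polynomial length. The best-neighbor rule can be followed while storing only the current plan and a count of the moves. For question (b) the moves can be guessed one at a time, and nondeterministic polynomial space equals PSPACE [Savitch, 1970]. This completes the proof of Theorem 1.6.

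Scarf's treatment of two activities rests on compressing long sequences of steps into a few regular links. If shortest sequences of moves for the present technology always had descriptions of polynomial length whose validity and number of moves could be checked in polynomial time, question (b) would belong to NP. No such compression is possible unless NP = PSPACE.
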